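# Minimax Bias of Nonnegative Quadratic Estimators of the OLS Covariance Matrix under Heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ahmed and Zaman (2014) minimized the maximum bias under bounded heteroskedasticity over multiples of the Eicker-White estimator, with one regressor. We study the whole covariance matrix, and all estimators that are quadratic in the data and always positive semidefinite. Maximum bias is averaged over contrasts, and the number $K$ of regressors grows with the sample size $T$. For elliptical regressors (centered normal rows with scales bounded above and below) and $\log T\ll K\ll T$, the minimax bias is

$$\sqrt{2/(\pi e)}\,\big(\sqrt\lambda-\sqrt{2/K}\big)_+^2+o_P(\lambda),$$

where $K\lambda$ is the sum of the squared leverages. If also $K^2/T\to\infty$, it is attained by the jackknife estimator HC3 multiplied by $1-\lambda$, and the same holds for the worst contrast. For fixed regressors with small leverages and nearly orthogonal rows, a shrunken jackknife is asymptotically minimax among sandwiches of nonnegative quadratic variance estimates. Under additional spectral conditions it is asymptotically minimax in the whole class.

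## 1. Introduction

The covariance estimator of Eicker (1963) and White (1980) can be badly biased (Chesher and Jewitt, 1987). Corrections run from Horn et al. (1975), Hinkley (1977) and MacKinnon and White (1985) to Cribari-Neto (2004) and Cunha et al. (2026), and they are usually ranked by simulation. Ahmed and Zaman (2014) proposed ranking them by their bias at the least favorable bounded variances. With one regressor, they conjectured that the best multiple of the Eicker-White estimator depends only on the sample size and the kurtosis. Their criterion raises a larger question. How small can the bias of a covariance matrix estimator be made, and which estimator achieves this?

Exact unbiasedness is often possible if the estimate may be indefinite; see Hartley et al. (1969), Dobriban et al. (2018), Kline et al. (2020) and, on identification, Chen (2026). An indefinite matrix, however, gives some contrast a negative variance. For scalar variance components, Pukelsheim (1981) studied when nonnegativity and unbiasedness are compatible, and Hartung (1981) characterized nonnegative quadratic estimators of minimum bias by optimality conditions. Hansen (2025) showed that the jackknife is never biased downward. We know of no earlier work that finds the exact asymptotic minimax bias of positive semidefinite estimators of the OLS covariance matrix.

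This paper does so for quadratic estimators, with many regressors and small leverages. Theorem 1 computes the maximum bias, averaged over contrasts, of a family that extends the usual estimators. Theorem 2 is a lower bound for every nonnegative quadratic estimator. Under explicit conditions on a fixed design, the two bounds identify a shrunken jackknife as minimax (Theorem 3). For elliptical regressors they meet throughout the range $\log T\ll K\ll T$ (Theorem 4). Given $K$ and $T$, the answer then depends only on multivariate kurtosis. The original conjecture of Ahmed and Zaman has a short proof, which we give first.

## 2. The Framework

Let $y=X\beta+\varepsilon$, where $X$ is $T\times K$ with rank $K$ and nonzero rows $x_t'$. The errors are uncorrelated, with mean zero and variances $0\le\sigma_t^2\le U$. They need not be normal. Maximum bias is proportional to $U$, so we set $U=1$. We choose coordinates in which $X'X=I$. The covariance matrix of OLS is then $\Omega=\sum_t\sigma_t^2x_tx_t'$.

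Write $H=XX'$, $M=I-H$, $e=My$ and $h_t=H_{tt}$. Let $\iota_t$ be the $t$-th unit vector, $D_v$ the diagonal matrix with diagonal $v$, and $\circ$ the entrywise product. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Put $x^+=x_+=\max(x,0)$ and $x^-=\max(-x,0)$. With $Z$ standard normal, define

[1] $$\Lambda=\sum_th_t^2,\qquad \lambda=\frac\Lambda K,\qquad \kappa=E(1-Z^2)^+=E(1-Z^2)^-=\sqrt{\frac2{\pi e}}\approx0.484 .$$

The number $T\Lambda$ is the multivariate kurtosis of Mardia (1970), taken about the origin.

A symmetric matrix estimator $V$ is **nonnegative quadratic** if its entries are quadratic forms in $y$ and $V(y)\succeq0$ for all $y$. Its coefficients may depend on $X$ in any way. We write

[2] $$c'V(y)c=F(y,c)=y'A(c)y,$$

where $A(c)\succeq0$ and each $A_{st}(c)$ is a quadratic form in $c$. We call $V$ a **sandwich** if $V=\sum_t(y'Q_ty)\,x_tx_t'$ with every $Q_t\succeq0$. The estimators HC0 to HC5 are sandwiches.

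The maximum bias for the contrast $c$ is

$$B(V,c)=\sup_{\beta,\ 0\le\sigma_t^2\le1}|c'(EV-\Omega)c| .$$

Let $\mathcal B(V)$ be its average over the unit sphere. The least favorable variances are thus chosen separately for each contrast.

**Lemma 1:** Let $V$ be nonnegative quadratic with $\mathcal B(V)<\infty$, and put $w=Xc$. Then $A(c)X=0$ for all $c$, and

[3] $$B(V,c)=\max_\pm\sum_tp_t^\pm,\qquad p_t=A_{tt}(c)-w_t^2 .$$

**Proof:** The bias is $\beta'X'A(c)X\beta+\sum_t\sigma_t^2p_t$. The first term must vanish for almost every $c$, and so for every $c$. Since $A(c)\succeq0$, this gives $A(c)X=0$. As in Ahmed and Zaman (2014, Theorem 2), the second term is extreme when each variance is 0 or 1 according to the sign of $p_t$. ∎

**Corollary (the Ahmed-Zaman conjecture):** Fix a unit vector $c$ with $\sum_tw_t^2h_t<1$. Among the estimators $g\sum_te_t^2x_tx_t'$, the maximum bias $B(V,c)$ is minimized at $g=(1-\sum_tw_t^2h_t)^{-1}$.

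**Proof:** Here $p_t=g\sum_sw_s^2M_{st}^2-w_t^2$. Hence $\sum p_t^+$ is nondecreasing in $g$ and $\sum p_t^-$ is nonincreasing. Their maximum is minimized where they agree, which is where $\sum p_t=g\sum_sw_s^2(1-h_s)-1=0$. ∎

For the slope on one regressor with kurtosis $k$ and an intercept, $\sum w_t^2h_t=(k+1)/T$. Writing $g=1+a/T$ gives the conjectured value $a=(k+1)/(1-(k+1)/T)$.

We now consider sequences of designs. Let $u_t=x_t/\sqrt{h_t}$, $\rho_{st}=u_s'u_t$ and $R=(\rho_{st})$. Put $\bar h=\max_th_t$ and $\mu=\max_{s\ne t}\rho_{st}^2$.

**Condition A:** $\bar h^2=o(\lambda)$ and $\mu\to0$.

Since $\lambda\le\bar h$, this implies $\bar h\to0$. The first requirement holds, for example, if all leverages are of order $K/T$ and $K/T\to0$.

It is convenient to draw $c$ from $N(0,I_K)$ and put $z_t=u_t'c$. Then $w_t^2=h_tz_t^2$, and $K\mathcal B(V)=EB(V,c)$ by homogeneity. In Sections 3 and 4, expectations are over this $c$. We use two standard Gaussian facts. For symmetric $Q$, $\operatorname{Var}(c'Qc)=2\|Q\|_F^2$. A polynomial $f$ of degree $j$ satisfies $\|f\|_{L^k}\le(k-1)^{j/2}\|f\|_{L^2}$ for $k\ge2$ (hypercontractivity).

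## 3. Bias of Generalized EW-type Estimates

We enlarge the usual family by allowing products of different residuals. Let $C$ be a $T\times T$ correlation matrix and let $\xi\in\mathbb R^T$. Define

[4] $$V_{C,\xi}=\hat X'D_eCD_e\hat X,\qquad \hat X=(I+J-\tfrac12D_\xi)X,\qquad J=C\circ H .$$

This estimator is nonnegative quadratic. For $C=I$ it is the Eicker-White estimator with weight $(1+h_t-\xi_t/2)^2$ on $e_t^2$. Put $\ell_t=(HJH)_{tt}\ge0$, so that $\sum_t\ell_t=\sum_{s,t}C_{st}H_{st}^2$.

**Theorem 1:** Assume Condition A, $\|C\|=O(1)$, $\max_t|\xi_t|=O(\bar h)$ and $\sum_th_t|\xi_t|=O(\Lambda)$. Then

[5] $$\mathcal B(V_{C,\xi})=\frac1K\max_\pm\sum_tE(\ell_t-\xi_th_tZ^2)^\pm+o(\lambda).$$

The choice $\xi_t=\ell_t/h_t$ meets the requirements on $\xi$, and the resulting estimator $V_C$ has

[6] $$\mathcal B(V_C)=\frac\kappa K\sum_{s,t}C_{st}H_{st}^2+o(\lambda).$$

**Proof:** The Schur product theorem gives $0\preceq J\preceq\|C\|D_h$. Let $\hat w=\hat Xc$ and $L_t(v)=(v\circ H\iota_t)'C(v\circ H\iota_t)$. Setting $y=\iota_t$ in [4] gives

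$$A_{tt}(c)=\big((I-J)\hat w\big)_t^2-(J\hat w)_t^2+L_t(\hat w).$$

In Euclidean norm, $\hat w=w+O(\bar h|c|)$ and $(I-J)\hat w=(I-\frac12D_\xi)w+O(\bar h^2|c|)$. Also $\sum_tL_t(v)=v'Jv=O(\bar h|v|^2)$. By Cauchy-Schwarz, uniformly in $c$,

[7] $$\sum_t\big|p_t-L_t(w)+\xi_tw_t^2\big|=O(\bar h^2|c|^2).$$

The expectation of the right side is $o(\Lambda)$.

Next we replace $L_t(w)$ by its mean. For every vector $v$,

[8] $$\Big\|\sum_sv_su_su_s'\Big\|_F\le\sqrt\mu\sum_s|v_s|+|v| .$$

The matrix of the form $c\mapsto L_t(Xc)$ is positive semidefinite with trace $\ell_t$. It is dominated by $\|C\|\sum_sv_{st}u_su_s'$, where $v_{st}=h_sH_{st}^2$. We have $v_{st}\le\bar h^2h_t$ and $\sum_{s,t}v_{st}=\Lambda$. So [8] and Cauchy-Schwarz give

$$\sum_tE|L_t(w)-\ell_t|=O\big(\sqrt\mu\,\Lambda+\bar h\sqrt{K\Lambda}\big)=o(\Lambda).$$

We may therefore replace $p_t$ in [3] by $\tilde p_t=\ell_t-\xi_th_tz_t^2$. By [8], the standard deviation of $\sum\tilde p_t$ is $O(\sqrt\mu\,\Lambda+\bar h\sqrt\Lambda)=o(\Lambda)$. Since $\max_\pm\sum\tilde p_t^\pm=\frac12\sum|\tilde p_t|+\frac12|\sum\tilde p_t|$, taking expectations proves [5].

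Finally, $\ell_t\le\|J\|h_t$ and $\sum\ell_t\le\|C\|\Lambda$. Thus $\xi_t=\ell_t/h_t$ is allowed, and [6] follows from [1]. ∎

## 4. A Lower Bound on Maximum Bias

The form $F$ in [2] is nonnegative and biquadratic. Such forms need not be sums of squares (Choi, 1975), so a lower bound cannot assume a factorization like [4]. We use a condition on the design instead. Let $N_j=(\rho_{st}^j)-I$ and $P=I-\mathbf 1\mathbf 1'/T$.

**Condition B:** $\|PN_2P\|=O(1)$. For each odd $j\ge3$, $N_j$ is within $o(1)$ in operator norm of a scalar multiple of $R$. For each even $j\ge4$, it is within $o(1)$ of a scalar multiple of $\mathbf 1\mathbf 1'$.

The requirements for $j\ge3$ hold, for example, if $\max_t\sum_{s\neq t}|\rho_{st}|^3\to0$. Section 6 verifies Condition B for elliptical regressors with $K=o(T)$ and $T=O(K^2)$.

**Theorem 2:** Assume Condition A.

(i) Every sequence of sandwiches has $\mathcal B(V)\ge\kappa\lambda-o(\lambda)$.

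(ii) Assume also Condition B, and let $R\circ R\succeq D_\nu$ with $\max_t|\nu_t|=O(1)$. Then every sequence of nonnegative quadratic estimators has

[9] $$\mathcal B(V)\ge\frac\kappa K\sum_t\nu_th_t^2-o(\lambda).$$

**Proof:** Since $\nu_t\le1$, we may assume $\mathcal B(V)\le\lambda$. The vector $c_t=c-z_tu_t$ is independent of $z_t$. Define

$$a_t=A_{tt}(u_t),\qquad d_t=EA_{tt}(c_t),\qquad d=\sum_td_t .$$

The true variance of the contrast $c_t$ does not involve $\sigma_t^2$. Thus $d_t$ measures how much of $\sigma_t^2$ the estimator assigns to such contrasts. We have $E[A_{tt}(c)\mid z_t]=d_t+a_tz_t^2$. Lemma 1 and Jensen's inequality give

[10] $$K\mathcal B(V)\ge\max_\pm\sum_tE\big(d_t+(a_t-h_t)Z^2\big)^\pm\ge\max_\pm E(d-gZ^2)^\pm\ge\kappa d,$$

where $g=\sum_t(h_t-a_t)$. For the last inequality, use the positive part if $g\le d$ and the negative part otherwise. Since $E|x_1+x_2Z^2|$ is a norm on $\mathbb R^2$, the first inequality also gives

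[11] $$\sum_t\big(d_t+|a_t-h_t|\big)=O(\Lambda),\qquad\text{and hence}\qquad\sum_th_t\big(d_t+|a_t-h_t|\big)=o(\Lambda).$$

For a sandwich, $A(c)=\sum_sw_s^2Q_s$, so Lemma 1 forces $Q_s=MQ_sM$. Then $(Q_s)_{ss}\le(1-h_s)\operatorname{tr}Q_s$, and therefore

$$d^\circ:=\sum_{s\ne t}h_s(Q_s)_{tt}\ge\sum_sh_s^2(Q_s)_{ss}.$$

It follows that

$$d=\sum_{s\ne t}h_s(1-\rho_{st}^2)(Q_s)_{tt}\ge(1-\mu)d^\circ,\qquad \sum_th_ta_t=\sum_{s,t}h_th_s\rho_{st}^2(Q_s)_{tt}\le(1+\mu)d^\circ .$$

By [11], $d\ge\Lambda-o(\Lambda)$, which proves (i). Part (ii) requires the following lemma.

**Lemma 2:** Under the assumptions of (ii), $\mathcal B(V)\le\lambda$ implies $d\ge\sum_t\nu_th_t^2-o(\Lambda)$.

**Proof of Lemma 2:** Put $\tilde A=D_h^{1/2}A(c)D_h^{1/2}$. Lemma 1 gives $\tilde AR=0$ and $\tilde Az=0$. By [11], for a fixed polynomial $f$ and bounded constants $g_t$,

[12] $$\sum_tg_tE[f(z_t)^2\tilde A_{tt}]=E[Z^2f(Z)^2]\sum_tg_th_t^2+o(\Lambda).$$

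*Step 1: negligible sums.* For a fixed polynomial $f$, we claim that

[13] $$\sum_{s\ne t}\rho_{st}^jE[f(z_s)\tilde A_{st}]=o(\Lambda)\quad(j\ge3\text{ odd}),\qquad\sum_{s\ne t}\rho_{st}^jE[z_sz_t\tilde A_{st}]=o(\Lambda)\quad(j\ge4\text{ even}).$$

The first sum is $E\operatorname{tr}(D_{f(z)}\tilde AN_j)$. It is unchanged when a multiple of $R$ is subtracted from $N_j$. By Condition B, its absolute value is at most $o(1)\,E\big[\|D_{f(z)}\tilde A^{1/2}\|_F\|\tilde A^{1/2}\|_F\big]$, which is $o(\Lambda)$ by [12].

The second sum is $\operatorname{tr}(YN_j)$, where $Y=E[D_z\tilde AD_z]$. Here $Y\succeq0$, $Y\mathbf 1=0$ and $\operatorname{tr}Y=O(\Lambda)$, so Condition B applies again. It also shows that $\Theta:=\operatorname{tr}(YN_2)$ is $O(\Lambda)$.

*Step 2: two polynomials.* Fix $\eta>0$. There are an even polynomial $\psi$ and an odd polynomial $\chi$ such that

$$E\psi(Z)=0,\quad EZ^2\psi(Z)=1,\quad EZ^2\psi(Z)^2\le1+\eta,\qquad EZ\chi(Z)=1,\quad EZ^2\chi(Z)^2\le1+\eta .$$

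To obtain them, start from $1-1\{|z|\le\delta\}/\Pr(|Z|\le\delta)$ and $1\{|z|>\delta\}/z$ with $\delta$ small. Approximate these by polynomials of the same parity in $L^2((1+z^2)e^{-z^2/2}dz)$, then center and rescale.

Let $q(c)=c'Qc$ with $Q$ symmetric. Gaussian integration by parts gives $E[gq]=Eg\operatorname{tr}Q+\operatorname{tr}(Q\,E\nabla^2g)$ for polynomials $g(c)$. In particular,

[14] $$E[\psi(z_s)q]=q(u_s),\qquad E[(z_sz_t-\rho_{st})q]=2u_s'Qu_t .$$

Taking $g=f(z_s)f(z_t)$ and using the second identity gives

$$E[f(z_s)f(z_t)q]=E\Big[q\,\Big\{k_0+\tfrac12k_1(z_s^2+z_t^2-2)+k_2(z_sz_t-\rho_{st})\Big\}\Big].$$

Here $k_0=Ef(z_s)f(z_t)$, $k_1=Ef''(z_s)f(z_t)$ and $k_2=Ef'(z_s)f'(z_t)$ are fixed polynomials in $\rho_{st}$.

For $f=\psi$, the polynomials $k_0,k_1$ are even and vanish at zero, while $k_2$ is odd with linear coefficient $(E\psi'')^2=1$. For $f=\chi$, the polynomials $k_0,k_1$ are odd, while $k_2$ is even with constant term $(E\chi')^2=1$. Take $q=\tilde A_{st}$ and apply [13]. This yields

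[15] $$\sum_{s\ne t}\rho_{st}E[\psi(z_s)\psi(z_t)\tilde A_{st}]=\Theta+o(\Lambda),\qquad\sum_{s\ne t}\rho_{st}^2E[\chi(z_s)\chi(z_t)\tilde A_{st}]=\Theta+o(\Lambda).$$

Both $D_{\chi(z)}\tilde AD_{\chi(z)}$ and $R\circ R-D_\nu$ are positive semidefinite, so their product has nonnegative trace. By [12] and [15],

[16] $$\Lambda+\Theta\ge\sum_t\nu_th_t^2-\eta\sum_t(1-\nu_t)h_t^2-o(\Lambda).$$

*Step 3: a test of nonnegativity.* Let $\Psi$ be the vector with entries $\psi(z_t)$. Let $G_r$ be the diagonal matrix with diagonal $H\iota_r-h_r\iota_r$, and put $v_r=G_r\Psi$. Evaluate $F$ at the data $\iota_r+v_r$ and the contrast $c_r$:

[17] $$0\le\sum_rEF(\iota_r+v_r,c_r)=d+2\sum_rE[\iota_r'A(c_r)v_r]+\sum_rEF(v_r,c_r).$$

By [14], the middle sum equals $\sum_{r\ne s}H_{rs}A_{rs}(u_s-\rho_{rs}u_r)$. Expanding, and using [14] again, turns it into

$$\sum_{r\ne s}H_{rs}A_{rs}(u_s)-\sum_{r\ne s}\rho_{rs}^2E[(z_rz_s-\rho_{rs})\tilde A_{rs}]+\sum_{r\ne s}\rho_{rs}^3E[\psi(z_r)\tilde A_{rs}].$$

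Since $HA(u_s)=0$, the first term is $-\sum_sh_sa_s$. By [11] and [13], the middle sum in [17] is $-(\Lambda+\Theta)+o(\Lambda)$.

For the last sum in [17], note that $\sqrt F$ is a seminorm in each argument. Hence

[18] $$\sqrt{F(v_r,c_r)}\le\sqrt{F(D_\Psi H\iota_r,c)}+h_r|\psi(z_r)|\sqrt{A_{rr}(c)}+|z_r|\sqrt{F(v_r,u_r)} .$$

We square each term on the right, take expectations and sum over $r$. The first term gives $E\operatorname{tr}(A(c)D_\Psi HD_\Psi)$. By [12] and [15], this is at most $(1+\eta)\Lambda+\Theta+o(\Lambda)$. The second term gives $O(\bar h\Lambda)$.

For the third term, write $\Psi=\bar\psi\mathbf 1+P\Psi$. We have $F(G_r\mathbf 1,u_r)=h_r^2a_r$ and $E[z_r^2\bar\psi^2]=O(1)$, so the constant part contributes $O(\bar h\Lambda)$. The covariance matrix of $\Psi$ is a fixed linear combination of the matrices $I+N_j$ with $j\ge2$ even. By Condition B, that of $P\Psi$ has bounded norm. Cauchy-Schwarz and hypercontractivity then give $E[z_r^2(g'P\Psi)^2]=O(|g|^2)$ for all fixed vectors $g$. Thus the remaining contribution is at most a constant times

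$$\sum_{r\ne s}H_{rs}^2A_{ss}(u_r)\le\mu\sum_sh_s\sum_rh_rA_{ss}(u_r)=\mu\sum_sh_s(a_s+d_s)=o(\Lambda).$$

The first equality uses $\sum_rh_ru_ru_r'=I$.

By Minkowski's inequality, the last sum in [17] is at most $(1+\eta)\Lambda+\Theta+o(\Lambda)$. So [17] gives $d\ge\Lambda+\Theta-\eta\Lambda-o(\Lambda)$. Combine this with [16] and let $\eta\downarrow0$. ∎

Substituting Lemma 2 into [10] completes the proof of Theorem 2. ∎

## 5. The Minimax Bias Estimator for Fixed Regressors

Let $\lambda_t=h_t^{-1}\sum_sH_{st}^2h_s$. This is a weighted average of the leverages, because $\sum_sH_{st}^2=h_t$. In the original coordinates, define the **shrunken jackknife**

[19] $$V^*=(X'X)^{-1}\Big[\sum_t\frac{1-\lambda_t}{(1-h_t)^2}\,e_t^2\,x_tx_t'\Big](X'X)^{-1}.$$

Without the factors $1-\lambda_t$ this is HC3.

**Theorem 3:** Under Condition A, $\mathcal B(V^*)=(\kappa+o(1))\lambda$, and $\mathcal B(V^*)/\inf_V\mathcal B(V)\to1$, where the infimum is over all sandwiches. If Condition B also holds and the smallest eigenvalue of $R\circ R$ tends to 1, the infimum may be taken over all nonnegative quadratic estimators.

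**Proof:** For $C=I$ we have $\ell_t=\lambda_th_t$. The estimator $V^*$ equals $V_{I,\xi}$ for some $\xi_t=\lambda_t+O(\bar h^2)$, so [5] gives its bias. The lower bounds are Theorem 2, with each $\nu_t$ equal to the smallest eigenvalue of $R\circ R$. ∎

When that eigenvalue stays below 1, a choice $C\ne I$ may do better. Minimizing [6] over correlation matrices is a semidefinite program, and maximizing [9] over $\nu$ is its dual, apart from our bounds on $\|C\|$ and $\nu$. Saunderson et al. (2012) study when a correlation matrix can annihilate a given subspace, which is the case of value zero. We now compute the value for a class of random designs.

## 6. The Minimax Bias in a Computable Case

Call the regressors **elliptical** if, before normalization, their rows are $r_t\zeta_t'\Gamma$. Here the $\zeta_t$ are independent $N(0,I_K)$, $\Gamma$ is invertible, and the $r_t$ are constants in a fixed compact subset of $(0,\infty)$. Equal $r_t$ give normal regressors, and unequal $r_t$ give unequal leverages. This model has no intercept.

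**Theorem 4:** Let the regressors be elliptical, with $K/\log T\to\infty$ and $K/T\to0$. Compute biases conditionally on $X$, and take infima over all nonnegative quadratic estimators.

(i) The minimax bias is

[20] $$\inf_V\mathcal B(V)=\kappa\Big(\sqrt\lambda-\sqrt{2/K}\Big)_+^2+o_P(\lambda).$$

The same value results if the infimum is restricted to the estimators $V_C$.

(ii) Both $V^*$ and $(1-\lambda)\,\mathrm{HC3}$ satisfy $B(V,c)=(\kappa+o_P(1))\lambda$ uniformly over unit vectors $c$.

(iii) If $K^2/T\to\infty$, then

$$\inf_V\ \sup_{\beta,\ 0\le\sigma_t^2\le1}\|EV-\Omega\|=(\kappa+o_P(1))\lambda ,$$

and both estimators in (ii) attain this value.

**Proof:** We may take $\Gamma=I$ and $T^{-1}\sum r_t^2=1$. Standard Gaussian concentration gives $\max_t\big||\zeta_t|^2/K-1\big|\to0$ in probability. For bounded constants $g_t$ it also gives $\|T^{-1}\sum g_t(\zeta_t\zeta_t'-I)\|\to0$. Hence, uniformly in $t$,

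[21] $$x_t=\frac{r_tS\zeta_t}{\sqrt T},\quad S=I+o_P(1),\quad h_t=\frac KTr_t^2(1+o_P(1)),\quad X'D_hX=\lambda(I+o_P(1)),$$

where $S$ is symmetric and the matrix errors are in operator norm. In particular, $\lambda_t=u_t'X'D_hXu_t=\lambda(1+o_P(1))$. The directions $\omega_t=\zeta_t/|\zeta_t|$ satisfy $\max_{s\ne t}(\omega_s'\omega_t)^2=O_P(\log T/K)$. So Condition A holds in probability.

Let $N=K(K-1)/2$, and let $\Phi$ be the $T\times N$ matrix with rows $\phi_t'$, where $\phi_t=N^{-1/2}(\zeta_{ti}\zeta_{tj})_{i<j}$. Let $b_t$ be proportional to $r_t^2$, with $\sum b_t^2=T$. Then $h_t=b_t\sqrt{\Lambda/T}\,(1+o_P(1))$.

It suffices to argue along subsequences. We may thus assume that $T/N\to\gamma\in[0,\infty]$ and that the empirical distribution of the $b_t$ converges, with limiting mean $\bar b$. Subsequences also let us apply Theorems 1 and 2 when their conditions hold in probability. Since $\sum h_t=K$, we have $\sqrt{2/\Lambda}\to\bar b\sqrt\gamma$. Thus [20] says that $\inf_V\mathcal B(V)/\lambda\to\kappa\theta$, where

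$$\theta=(1-\bar b\sqrt\gamma)_+^2 .$$

We need three lemmas.

**Lemma 3:** If $\gamma<\infty$, Condition B holds in probability.

**Proof of Lemma 3:** We use a theorem of Bartl and Mendelson (2022), in the form given by Bandeira et al. (2024, Corollary 3.1). Take $T$ i.i.d. vectors in $\mathbb R^n$ with identity second moment matrix and squared length $n$. Suppose that their projections on unit vectors have $L^k$ norms at most $Lk^{1/\alpha}$ for all $k\ge2$, with $L$ and $\alpha\in(0,2]$ fixed. Then, with probability tending to one, their Gram matrix divided by $n$ is within $O(\sqrt{T/n}+T/n)$ of $I$. (The symmetry assumed there is obtained by attaching random signs.)

Apply this to an orthonormal basis of the spherical harmonics of degree $j\ge1$, evaluated at $\omega_t$. Here $n$ is of order $K^j$. The moment condition follows from hypercontractivity, since $|\zeta_t|$ and $\omega_t$ are independent. The normalized Gram matrix is $\Pi_j=(\pi_j(\omega_s'\omega_t))$, where $\pi_j$ is the Gegenbauer polynomial with $\pi_j(1)=1$. Writing $R_0=\Pi_1$, we get

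$$\|R_0\|=O(K),\qquad\|\Pi_2\|=O(1),\qquad\Pi_j=I+o(1)\quad(j\ge3).$$

The recurrence $(2j+K-2)\rho\pi_j=(j+K-2)\pi_{j+1}+j\pi_{j-1}$ expresses $\rho^j$ in terms of the $\pi_{j-2l}$. The coefficient is $1-O(1/K)$ for $l=0$ and $O(K^{-l})$ otherwise. So, with scalar coefficients, the entrywise powers of $R_0$ satisfy

$$R_0^{\circ j}=I+O(K^{-1})R_0+o(1)\quad(j\ge3\text{ odd}),\qquad R_0^{\circ j}=I+O(K^{-2})\mathbf 1\mathbf 1'+o(1)\quad(j\ge4\text{ even}).$$

These matrices have bounded norm. Since $u_t=S\omega_t/|S\omega_t|$, comparing Gram matrices of $j$-fold tensor powers gives $\|R^{\circ j}-R_0^{\circ j}\|=o(\|R_0^{\circ j}\|)$ for every $j\ge1$. This proves the requirements for $j\ge3$.

For $j=2$, the traceless parts of the $\omega_t\omega_t'$ have Gram matrix $(1-1/K)\Pi_2$, which is bounded. If $\sum v_t=0$, then $Q=\sum v_tu_tu_t'$ is traceless. It is therefore within $o(\|Q\|_F)$ of the traceless part of $S^{-1}QS^{-1}$, whose Frobenius norm is $O(|v|)$. Hence $v'(R\circ R)v=\|Q\|_F^2=O(|v|^2)$. ∎

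The next two lemmas use concentration of quadratic forms. We have $E\phi_t\phi_t'=I/N$, and the Jacobian of $\zeta_t\mapsto\phi_t$ has squared norm at most $2|\zeta_t|^2/N$. The Gaussian Poincaré inequality and hypercontractivity give, for symmetric $Q$ and each fixed $k\ge2$,

[22] $$\big\|\phi_t'Q\phi_t-\operatorname{tr}Q/N\big\|_{L^k}=O\big(\|Q\|_F/\sqrt{NK}\big).$$

For $Q\succeq0$, hypercontractivity also gives $\|\phi_t'Q\phi_t\|_{L^2}\le9\operatorname{tr}Q/N$.

**Lemma 4:** Let $\gamma<\infty$ and fix $\tau>0$. Put $m=(1+\tau\sum b_t/N)^{-1}$, $s_t=1/(\tau b_t)$ and $\nu_t=m-s_t$. Then $\Phi\Phi'\succeq D_\nu-o_P(1)I$.

**Proof of Lemma 4:** We adapt the barrier method of Batson et al. (2012), with the regularizing shifts of Chafaï and Tikhomirov (2018). Rows are added one at a time while a number $x>0$ is lowered. In this proof, $\Phi$ and $D_\nu$ refer to the rows added so far. We keep $\Phi\Phi'/x-D_\nu$ positive definite and track the $N\times N$ matrix

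$$W=x^{-2}\Phi'(\Phi\Phi'/x-D_\nu)^{-1}\Phi-x^{-1}I\ \succeq\ -x^{-1}I .$$

If no $\nu_t$ is zero, then $W=(\Phi'D_\nu^{-1}\Phi-xI)^{-1}$. This gives the following update rules, which extend to all $\nu$ by continuity.

- Lowering $x$ by $\delta<x$ preserves positive definiteness and changes $W$ to $W(I+\delta W)^{-1}$.
- Adding row $t$ preserves it if the Schur complement $s=-\nu_t-\phi_t'W\phi_t$ is positive. It then changes $W$ to $W+W\phi_t\phi_t'W/s$.

Fix a small $\eta>0$. Start with no rows and $x=1/m$, so that $\operatorname{tr}W=-mN$. Step $t$ has three parts.

(a) Lower $x$ continuously, if necessary, until $\operatorname{tr}W^2\le N/\eta$. During this move $\operatorname{tr}W$ falls at rate at least $N/\eta$.

(b) Lower $x$ by $\delta_t=1/(N(s_t-3\eta))$ and call the new matrix $W_t$. Since $\delta_t\|W\|=O(N^{-1/2})$, for large $N$ we have $\operatorname{tr}W_t^2\le2N/\eta$, and the trace falls by at least $\operatorname{tr}W_t^2/(N(s_t-2\eta))$.

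(c) Add row $t$, which is independent of $W_t$.

Stop if $x$ reaches $1/2$, if $\phi_t'W_t\phi_t>\operatorname{tr}W_t/N+\eta$, or if the martingale

$$\sum_{i\le t}\frac{\phi_i'W_i^2\phi_i-\operatorname{tr}W_i^2/N}{s_i-2\eta}$$

exceeds $\eta N$. By [22] with $k=6$, the probability that the second event ever occurs is $O(T/K^3)=o(1)$. The martingale increments have bounded variance, so by Doob's inequality the third event has probability $O(T/N^2)=o(1)$.

Let $\Delta$ be the total distance moved in parts (a). We claim that, before stopping,

$$\operatorname{tr}W\le-mN+\eta N-N\Delta/\eta .$$

Indeed, this inequality gives $s\ge s_t-2\eta>0$ in part (c). Parts (b) and (c) together then raise the trace by at most the martingale increment, and the claim follows by induction.

While $x\ge1/2$ we have $\operatorname{tr}W\ge-2N$, so $\Delta\le2\eta$. Moreover $\sum\delta_t=1/m-1+O(\eta)$. Hence $x$ never reaches $1/2$. With probability tending to one, all rows are added and $\Phi\Phi'\succeq xD_\nu$ with $x=1+O(\eta)$. Since $\eta$ is arbitrary, the lemma follows. ∎

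**Lemma 5:** For each $\eta>0$ there are matrices $C^0\succeq0$ of bounded norm such that $\sum_t|C^0_{tt}-1|=o_P(T)$ and $\operatorname{tr}(C^0D_b\Phi\Phi'D_b)\le(\theta+\eta+o_P(1))T$.

**Proof of Lemma 5:** If $\gamma=0$, take $C^0=I$. If $\gamma=\infty$, take the orthogonal projection on the kernel of $\Phi'D_b$, whose codimension is at most $N=o(T)$.

For $0<\gamma<\infty$ we use the resolvent method of Marchenko and Pastur (1967). Choose $\tau>0$ such that

$$\tau\sqrt\gamma<1+\tau\bar b\gamma\qquad\text{and}\qquad(1+\tau\bar b\gamma)^{-2}<\theta+\eta .$$

If $\bar b\sqrt\gamma<1$, take $\tau$ just below $1/(\sqrt\gamma-\bar b\gamma)$. Otherwise take $\tau$ large. For a small fixed $\delta>0$, define complex numbers

$$g_t=\tau b_t+i\delta b_t^2,\qquad m_0=\Big(1+\frac1N\sum_tg_t\Big)^{-1},\qquad\nu_t=m_0-\frac1{g_t}.$$

Then $\operatorname{Im}\nu_t=\delta[(\tau^2+\delta^2b_t^2)^{-1}-|m_0|^2T/N]$. By the choice of $\tau$, for large $T$ this is at least $2\delta_0$, for a constant $\delta_0>0$.

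Put $G=(\Phi\Phi'-D_\nu)^{-1}$, $Q=\Phi'G\Phi$ and $m=1-\operatorname{tr}Q/N$. The matrix $G$ is bounded and complex symmetric. Hence $\operatorname{Im}G=GD_{\operatorname{Im}\nu}G^*$ is real and positive semidefinite, and $\operatorname{Im}m\le0$. The identities

$$G\Phi\Phi'G^*=(I+GD_\nu)G^*,\qquad Q^*Q=Q^*+(G\Phi)^*D_\nu G\Phi$$

show that $G\Phi$ and $Q$ are bounded too.

Let $Q_{(t)}$ be $Q$ computed without row $t$. It is bounded, independent of $\phi_t$, and differs from $Q$ by a matrix of rank at most one. The Schur complement formula and [22], applied to real and imaginary parts, give

$$1/G_{tt}=\phi_t'(I-Q_{(t)})\phi_t-\nu_t=m-\nu_t+o(1)$$

in $L^2$, uniformly in $t$. Thus $G_{tt}=(m-\nu_t)^{-1}+o(1)$ in the same sense. Since $\operatorname{tr}Q=\sum_t(1+\nu_tG_{tt})$,

$$m\Big(1+\frac1N\sum_t\frac1{m-\nu_t}\Big)=1+o_P(1).$$

The number $m_0$ solves this equation without the error term. The maps $m\mapsto(1+N^{-1}\sum_t(m-\nu_t)^{-1})^{-1}$ converge locally uniformly on the half-plane $\operatorname{Im}m<\delta_0$. The limit is holomorphic and takes values in $\operatorname{Im}m<0$. It is not the identity, so by the Schwarz lemma it has at most one fixed point. As $m$ stays in a compact subset of the half-plane, $m-m_0\to0$ in probability.

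It follows that $\sum_t|G_{tt}-g_t|=o_P(T)$. Set $C^0=\delta^{-1}D_b^{-1}(\operatorname{Im}G)D_b^{-1}$. Its diagonal is as required, and

$$\operatorname{tr}(C^0D_b\Phi\Phi'D_b)=-N\operatorname{Im}m/\delta=T|m_0|^2+o_P(T).$$

Finally, $|m_0|^2\le(1+\tau\bar b\gamma)^{-2}+o(1)$. ∎

*Lower bound in (i).* Only the case $\bar b\sqrt\gamma<1$ needs proof. Use [21] and discard the diagonal entries of $\zeta_t\zeta_t'$. This gives $\|\sum v_tu_tu_t'\|_F\ge|\Phi'Dv|$ for all $v$, for a diagonal matrix $D=I+o_P(1)$. So Lemma 4 gives $R\circ R\succeq D_\nu-o_P(1)I$. By Lemma 3 and Theorem 2,

$$\frac{\inf_V\mathcal B(V)}{\kappa\lambda}\ge\frac1{1+\tau\bar b\gamma}-\frac{\bar b}\tau-o_P(1).$$

At $\tau=1/(\sqrt\gamma-\bar b\gamma)$ the main term equals $\theta$. If $\gamma=0$, let $\tau\to\infty$.

*Upper bound in (i).* Rescale the rows and columns of $C^0$ by $\min(1,(C^0_{tt})^{-1/2})$. Then add a nonnegative diagonal matrix to obtain a correlation matrix $C$, with $\|C\|\le\|C^0\|+1$. The added matrix has trace $o_P(T)$, and the squared deviations of the scale factors from 1 sum to $o_P(T)$. For any matrices $Y_1,Y_2$ of the same size with $T$ rows,

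$$\Big|\sqrt{\operatorname{tr}(C^0Y_1Y_1')}-\sqrt{\operatorname{tr}(C^0Y_2Y_2')}\Big|\le\|C^0\|^{1/2}\|Y_1-Y_2\|_F .$$

So $C$ also satisfies the trace bound of Lemma 5.

Identify $\mathbb R^N$ isometrically with the symmetric matrices of zero diagonal. By [21], $x_tx_t'=\sqrt{\Lambda/T}\,(b_t\phi_t+o_P(1))$ in Frobenius norm, uniformly in $t$. The last display, with $C$ in place of $C^0$, gives $\sum C_{st}H_{st}^2\le(\theta+\eta+o_P(1))\Lambda$. Now [6] completes the proof of (i).

*Parts (ii) and (iii).* We use a uniform law of large numbers. Let $f$ be bounded and Lipschitz on $\mathbb R^2$. Averages of $f(\zeta_t'c,\zeta_t'v)$ with bounded fixed weights are within $o_P(1)$ of their means, uniformly over unit $c$ and $v$. This follows from Hoeffding's inequality on a net of $e^{O(K)}$ points, together with $\|\sum\zeta_t\zeta_t'\|=O_P(T)$.

Since $E(\zeta_t'c)^2(\zeta_t'v)^2\ge1$, truncation and [21] give, uniformly over unit $c$ and $v$,

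$$\sum_s(x_s'c)^2(x_s'v)^2\ge(1-o_P(1))\lambda/K .$$

For $C=I$ and $v=u_t$, this says that $L_t(w)\ge(1-o_P(1))\lambda h_t/K$. On the other hand, $\sum_tL_t(w)=c'X'D_hXc=(1+o_P(1))\lambda$. Hence $\sum_t|L_t(w)-\lambda h_t/K|=o_P(\lambda)$.

Both estimators in (ii) have $\xi_t=\lambda(1+o_P(1))$. By [7] we may replace $p_t$ by $\lambda(h_t/K-w_t^2)$. These numbers sum to zero, so their positive and negative parts have the same sum. By [21] and the uniform law, that sum is

$$\frac\lambda T\sum_tr_t^2\Big(1-\frac{(\zeta_t'Sc)^2}{|Sc|^2}\Big)^++o_P(\lambda)=(\kappa+o_P(1))\lambda .$$

This proves (ii). The criterion in (iii) is $\sup_{|c|=1}B(V,c)$, which is at least $\mathcal B(V)$. If $K^2/T\to\infty$, then $K\lambda\to\infty$, and (iii) follows from (i) and (ii). ∎

## 7. Evaluation of Relative Performance

Each standard estimator below equals $V_{I,\xi}$, with $\xi_t$ as in Table 1 up to $O(\bar h^2)$. For the regressors of Theorem 4, [5] becomes

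[23] $$\frac{\mathcal B(V_{I,\xi})}\lambda=\max_\pm\sum_t\frac{h_t}K\,E\Big(1-\frac{\xi_t}\lambda Z^2\Big)^\pm+o_P(1).$$

By [21], the Ahmed-Zaman factor in the Corollary is $1+\lambda+o_P(\lambda)$ for every contrast. Table 1 evaluates [23] for two designs. The first has equal scales. In the second, one tenth of the rows have three times the scale of the others.

**Table 1: Limit of Maximum Bias, Averaged over Contrasts, in Units of $\lambda$**

| Estimator | $\xi_t$ | Equal scales | Unequal scales |
|---|---|---|---|
| Eicker-White (HC0) | $2h_t$ | 1.36 | 1.47 |
| Hinkley (HC1) | $2h_t-K/T$ | 0.48 | 1.26 |
| Ahmed-Zaman, $(1+\lambda)\,\mathrm{HC0}$ | $2h_t-\lambda$ | 0.48 | 0.96 |
| Horn et al. (HC2) | $h_t$ | 0.48 | 0.59 |
| Jackknife (HC3) | $0$ | 1.00 | 1.00 |
| Shrunken jackknife $V^*$ | $\lambda_t$ | 0.48 | 0.48 |

With equal scales, the familiar corrections already attain the bound for sandwiches. With unequal scales, only the shrunken jackknife does so among those listed. Its bias is about half that of the rescaled Eicker-White estimator.

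Theorems 3 and 4 also measure the cost of the sandwich form. Allowing all nonnegative quadratic estimators multiplies the minimax bias by $(1-\sqrt{2/\Lambda})_+^2+o_P(1)$. For normal regressors with $T\sim K^2/8$, this factor tends to $1/4$. It tends to 1 exactly when $K^2/T\to\infty$.

## 8. Conclusions

For elliptical regressors with $\log T\ll K\ll T$, formula [20] gives the least maximum bias, averaged over contrasts, that a quadratic estimator can have if it never reports a negative variance. Kurtosis determines this value, much as Ahmed and Zaman found for their scale factor. When the leverages are unequal, however, the estimator to rescale is the jackknife. The shrunken jackknife [19] is asymptotically minimax among sandwiches for every sequence of designs satisfying Condition A. For elliptical regressors with $\sqrt T\ll K\ll T$, no nonnegative quadratic estimator improves on it to first order, on average or at the worst contrast.

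The minimax theorems are asymptotic and concern bias alone. They do not cover nonquadratic estimators, such as an unbiased estimator with its negative eigenvalues removed. Nor do they exclude a smaller bias for one contrast chosen in advance. We leave open the minimax bias when $K/T$ does not tend to zero, and its value at the worst contrast when $T$ is of order $K^2$, where we have proved only that [20] is a lower bound.
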